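# What the Leave-One-Covariate-Out Sign Test Detects in Time to Event Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-covariate-out (LOCO) sign test calls a variable important when it brings the prediction closer to the event time for most patients who fail before a horizon. Its known guarantees hold for a fixed training set. We determine its behaviour when the training set grows and the predictors estimate the restricted mean survival time (RMST). With the Cox model or a linear model on pseudo-observations, an unbalanced pure noise variable is declared important with limiting probability $1/2$, at every nominal level, unless the residuals have median zero. Multi-splitting does not help. When the noise is fitted with $q$ equiprobable bins, a phase transition occurs at $q\asymp\sqrt n$. The rejection probability tends to $1/2$ below it and to $0$ or $1$ above it, and censoring alone can decide which. Conversely, the test can miss a risk factor whatever its hazard ratio. In the Cox model, we restore both level and consistency by predicting a conditional median and rescaling the statistic by a sharp constant.

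## 1 Introduction

The RMST is a convenient point prediction of a censored event time. Cwiling, Perduca and Bouaziz (2023) developed tools to evaluate such predictions, including a test of global variable importance. A learner is trained with and without a variable. On held-out data, a Kaplan–Meier weighted sign test then asks whether the variable reduces the absolute error for more than half of the patients who fail before the horizon. This adapts the LOCO test of Lei et al. (2018) to censoring.

The guarantee for this test is conditional on the training set, as are those of Lei et al. (2018) and Rinaldo et al. (2019). In applications, however, a rejection is read as a statement about the variable. It is therefore natural to ask how often, over repeated studies, the test rejects for a variable unrelated to the outcome. Cwiling et al. observed that the verdict can reverse from one split to another. They addressed this by reporting twice the median p-value over many splits (DiCiccio et al., 2020).

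Several related difficulties are known. Tests based on mean loss differences degenerate when the variable has no effect (Williamson et al., 2023; Lundborg et al., 2024). Noise can truly improve a bagged predictor by regularizing it (Mentch and Zhou, 2022). Evaluating forecasts only on selected outcomes distorts comparisons (Lerch et al., 2017). The closest work concerns the net reclassification index for binary outcomes, which also counts directions of change and can reward uninformative markers (Hilden and Gerds, 2014; Pepe et al., 2015). To our knowledge, the limiting rejection probability of the LOCO sign test has not been derived, with or without censoring.

In this work we derive it for two of the learners of Cwiling et al. A sign ignores the size of a change in the predictions, so a fitted coefficient that tends to zero can still decide the test. For learners with a fixed number of parameters, the verdict becomes a fair coin toss. When the number of parameters grows, this randomness competes with a drift that depends on the skewness of the pseudo-observations. The test can then reject with probability tending to one although the variable makes the mean squared error worse. None of this contradicts the conditional guarantee: the conditional null hypothesis is itself false for many training sets.

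Section 2 gives the notations. Sections 3 and 4 treat a fixed and a growing number of parameters. Section 5 studies power and gives a corrected test. Illustrations are in Section 6 and proofs in Section 8.

## 2 Notations and assumptions

We observe $n$ i.i.d. copies of $O=(T,\delta,Z)$, where $T=T^*\wedge C$ and $\delta=\mathbf 1\{T^*\le C\}$. We write $Z=(X,W)$, where $W$ is the variable, or group of variables, to be left out. The vector $X$ may be empty. Let $F$, $S$ and $\Lambda$ be the distribution, survival and cumulative hazard functions of $T^*$. Let $G$ be the distribution function of $C$, let $L$ be the law of $Z$, and put $y(t)=\mathbb P(T\ge t)$. The RMST at horizon $\tau$ is $\mu^*(Z)=\mathbb E[T^*\wedge\tau\mid Z]$.

Throughout, we assume that:

- $C$ is independent of $(T^*,Z)$;
- $T^*$ has a continuous law given $Z$, with $F(\tau)>0$ and $\mathbb P(T>\tau)>0$;
- $Z$ is bounded and has a nonsingular covariance matrix.

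We call $W$ *noise* if it is independent of $(T^*,X)$. The law of $(T^*,Z)$ given $T^*\le\tau$ is denoted by $Q$, and $Q[\cdot]$ is the corresponding expectation. The standard normal distribution function is $\Phi$.

**The test.** The data are randomly split into a training set $\mathcal I_1$ of size $n_1=\lfloor\rho n\rfloor$, with $\rho\in(0,1)$ fixed, and a test set $\mathcal I_2$ of size $n_2$. Let $\hat\mu$ and $\hat\mu^-$ be the predictors trained with and without $W$. Define
$$D=\hat\mu-\hat\mu^-,\qquad \Delta(t,z)=|t-\hat\mu^-(x)|-|t-\hat\mu(z)|,\qquad p=Q(\Delta\ge0).$$
Thus $p$, the parameter $p_k$ of Cwiling et al., is a function of the training set. Comparing squares gives
$$\operatorname{sgn}\Delta(t,z)=\operatorname{sgn}D(z)\cdot\operatorname{sgn}\big(t-\hat\mu^-(x)-D(z)/2\big).\tag{1}$$

With $\hat G$ the Kaplan–Meier estimator of $G$ on $\mathcal I_2$, set
$$\hat\omega_i=\frac{\delta_i\mathbf 1\{T_i\le\tau\}}{1-\hat G(T_i-)},\qquad \hat p=\frac{\sum_{i\in\mathcal I_2}\hat\omega_i\mathbf 1\{\Delta(T_i,Z_i)\ge0\}}{\sum_{i\in\mathcal I_2}\hat\omega_i},\qquad \mathcal T=\frac{\sqrt{n_2}\,(\hat p-1/2)}{\hat s}.$$
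The *sign test* rejects when the p-value $1-\Phi(\mathcal T)$ is at most a fixed level $\alpha\in(0,1/2)$. Of the variance estimator $\hat s^2$ we use only that it is $O_{\mathbb P}(1)$. This holds for the estimator of Cwiling et al., whose denominators stay away from zero. The *multi-split test* draws a fixed number $M$ of independent splits and rejects when twice the median p-value is at most $\alpha$.

**The Cox learner.** The partial likelihood and Breslow estimators on $[0,\tau]$ give $\hat\Lambda(t\mid z)$, and $\hat\mu(z)=\int_0^\tau e^{-\hat\Lambda(t\mid z)}dt$. Whenever a Cox model is fitted, we assume that $\Lambda(t\mid z)=e^{\beta^\top z}\Lambda_0(t)$, with a continuous positive baseline hazard on $[0,\tau]$.

**The pseudo-observation learner** (Andersen et al., 2004). Let $\hat S$ and $\hat S^{(-i)}$ be the Kaplan–Meier estimators on $\mathcal I_1$ and $\mathcal I_1\setminus\{i\}$. The pseudo-observations
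$$\Gamma_i=\int_0^\tau\{n_1\hat S(t)-(n_1-1)\hat S^{(-i)}(t)\}dt$$
are regressed on the covariates by least squares, with an intercept. No regression model is assumed to hold. The first-order version of $\Gamma_i$ is
$$\Gamma(O)=\int_0^\tau S(t)\Big\{1+\int_0^{t\wedge T}\frac{d\Lambda}{y}-\frac{\delta\mathbf 1\{T\le t\}}{y(T)}\Big\}dt,\tag{2}$$
which satisfies $\mathbb E[\Gamma(O)\mid Z]=\mu^*(Z)$ (Graw et al., 2009). For this learner, $\tilde\mu(X)$ denotes the linear projection of $\Gamma(O)$ on $(1,X)$. We put $\varepsilon=\Gamma(O)-\tilde\mu(X)$ and assume $\sigma^2=\mathbb E\varepsilon^2>0$.

For any learner such that $\hat\mu^-$ has a limit $\tilde\mu$, let
$$\kappa=Q[\operatorname{sgn}(T^*-\tilde\mu(X))].$$
There is no reason for $\kappa$ to vanish, since $\tilde\mu$ targets a mean over all patients, whereas $\kappa=0$ is a median condition on those who fail before $\tau$.

## 3 A fixed number of parameters

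We consider learners for which, at an independent point $Z$, $\hat\mu^-(X)\to\tilde\mu(X)$ in probability and
$$\sqrt{n_1}\,D(Z)=g(Z)^\top\xi_n+o_{\mathbb P}(1),\qquad \xi_n=n_1^{-1/2}\sum_{i\in\mathcal I_1}\psi(O_i).\tag{3}$$
Here $\psi(O)$ is a centred vector with identity covariance, and $g(Z)\ne0$ almost surely. Define
$$h(\xi)=Q\big[\operatorname{sgn}(T^*-\tilde\mu(X))\operatorname{sgn}(g(Z)^\top\xi)\big].$$

**Theorem 1.** *Under these assumptions, $p$ converges in law to $\{1+h(N)\}/2$, where $N$ is a standard normal vector. At every level $\alpha$,*
$$\liminf_{n\to\infty}\mathbb P(\text{the sign test rejects})\ge\tfrac12\,\mathbb P(h(N)\ne0).$$
*If $h(N)\neq0$ almost surely, the rejection probability tends to $1/2$, both for the sign test and for the multi-split test with $M$ odd. If in addition $N$ is scalar and $\rho=1/2$, the limit for the multi-split test with $M$ even is $M/(2M+2)$.*

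**Proposition 1.** *Let $W$ be noise with covariance $\Sigma$ and $\mathbb P(W=\mathbb EW)=0$. The Cox and pseudo-observation learners satisfy the assumptions of Theorem 1, with*
$$h(\xi)=\kappa\,\mathbb E\operatorname{sgn}\{\xi^\top\Sigma^{-1/2}(W-\mathbb EW)\}.\tag{4}$$
*Moreover, $h(N)=0$ almost surely if and only if $\kappa=0$ or $(W-\mathbb EW)/\|W-\mathbb EW\|$ has a symmetric law.*

The last condition is angular symmetry, whose characterization by half-spaces is known (Rousseeuw and Struyf, 2004).

**Remark 1.** When $\kappa\ne0$, the limit is exactly $1/2$ in each of the following cases.

- $W$ is scalar and $\mathbb P(W>\mathbb EW)\neq1/2$. This includes every unbalanced binary variable.
- $W$ codes a balanced factor with an odd number of levels, since an odd number of signs cannot sum to zero.
- $W=(V,V^2)$ with $V$ uniform. Indeed, rescale $V$ to $[-\sqrt3,\sqrt3]$. The roots of a centred quadratic in $V$ then have product $-1$, so the interval between them has probability above $1/2$.

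## 4 A growing number of parameters

We now let $W$ be a noise factor, uniform on $q=q_n$ levels and coded by indicator variables. It may represent a hospital, or any continuous noise variable cut at its quantiles. The law of $(T^*,C,X)$ is fixed, and we use the pseudo-observation learner.

We assume that $\varepsilon$ is non-lattice, with skewness $\gamma=\mathbb E\varepsilon^3/\sigma^3$. We also assume that the distribution function of $T^*-\tilde\mu(X)$ under $Q$ has a derivative $f_0$ at zero. Set
$$A=-\frac{\kappa\gamma}{3}-2\sigma f_0 .$$
For a given predictor $\mu$, let $\mathrm{MSE}(\mu)=\mathbb E(T^*\wedge\tau-\mu(Z))^2$.

**Theorem 2.** *Suppose that $q\to\infty$ and $q\log n/n\to0$. There are variables $N_n$ converging in law to $\mathcal N(0,1)$ such that*
$$2p-1=\kappa\sqrt{\frac{1-2/\pi}{q}}\;N_n+A\sqrt{\frac{q}{2\pi n_1}}+o_{\mathbb P}\Big(\frac1{\sqrt q}+\sqrt{\frac qn}\Big).\tag{5}$$
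*At the same time, $\mathrm{MSE}(\hat\mu)-\mathrm{MSE}(\hat\mu^-)=(\sigma^2+o_{\mathbb P}(1))\,q/n_1$. At every level $\alpha$, the following hold.*

1. *If $q/\sqrt{n_1}\to\ell\in[0,\infty)$ and $\kappa\neq0$, then*
$$\mathbb P(\text{the sign test rejects})\longrightarrow\Phi\Big(\frac{A\,\ell}{|\kappa|\sqrt{2\pi-4}}\Big).$$
*When $\ell=0$ this limit is $1/2$, and so is the limit for the multi-split test with $M$ odd.*
2. *If $q/\sqrt{n_1}\to\infty$, both tests reject with probability tending to $1$ when $A>0$, and to $0$ when $A<0$.*

**Remark 2.** The error due to fitting $W$ is of order $\sqrt{q/n}$. Hence $\ell=0$ exactly when this error is $o(n^{-1/4})$, the accuracy commonly required of a learner in semiparametric inference. The usual histogram choice $q\asymp n^{1/3}$ falls in this range.

**Remark 3.** The first term of $A$ arises because a skewed cell average falls more often on one side of its expectation. The second is the cost of perturbing the predictions. The factor $1-2/\pi$ is familiar from the sign test about an estimated mean (Gastwirth, 1971).

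## 5 Power and a corrected test

### 5.1 A risk factor that is never detected

**Proposition 2.** *Let $X$ be empty, $W\sim\mathcal B(0.1)$ and $\tau=1$. Let $T^*$ have hazard $1$ when $W=0$ and hazard $r>1$ when $W=1$. Take any learner such that $\hat\mu\to\mu^*$ and $\hat\mu^-\to\mathbb E[T^*\wedge\tau]$ in probability. Then, for every $r>1$, $\mathbb P(p<0.4)\to1$, and both tests have power tending to zero.*

### 5.2 The median LOCO sign test

Counting which prediction is closer is the criterion of Pitman (1937), which favours medians. This suggests predicting the median $\theta(z)$ of $T^*$ given $T^*\le\tau$ and $Z=z$. Doing so makes $h$ vanish. The training error still contributes at order $n^{-1/2}$, and the last step below accounts for it.

**Algorithm 1 (Median LOCO sign test).**

1. Fit the Cox model on $\mathcal I_1$ with and without $W$. For each fit, put $\hat F=1-e^{-\hat\Lambda}$ and predict $\inf\{t\ge0:\hat F(t\mid z)\ge\hat F(\tau\mid z)/2\}$. Call the two predictors $\hat\theta$ and $\hat\theta^-$.
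2. Compute $\Delta$ from $\hat\theta$ and $\hat\theta^-$. For $i\in\mathcal I_2$, let $\phi_i=\frac12\operatorname{sgn}\Delta(T_i,Z_i)$, with $\operatorname{sgn}0=0$.
3. With all sums over $\mathcal I_2$, compute
$$\mathcal T'=\frac{\sum_i\hat\omega_i\phi_i}{\sqrt{\hat V}},\qquad \hat V=\sum_{i:\,\hat\omega_i>0}\Big(\hat\omega_i\phi_i-\frac{\sum_j\hat\omega_j\phi_j\mathbf 1\{T_j>T_i\}}{\sum_j\mathbf 1\{T_j\ge T_i\}}\Big)^2.$$
4. Reject if $\sqrt\rho\,\mathcal T'>\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Let $W$ be scalar, with coefficient $\beta_W$ in the Cox model.*

1. *Suppose $\beta_W=0$. Assume that $W$ either has a continuous law given $X$, or is noise with $\mathbb P(W=\mathbb EW)=0$. Then $\mathcal T'$ converges in law to*
$$N_2+\sqrt{\frac{1-\rho}{\rho}}\Big(b_1N_1-\frac{b_2}2|N_0|\Big),$$
*where $N_0,N_1,N_2$ are independent standard normal variables, $b_1,b_2\ge0$ and $b_1^2+b_2^2\le1$. In particular, Algorithm 1 has asymptotic level at most $\alpha$.*
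2. *The level guarantee fails if $\sqrt\rho$ is replaced by any larger constant.*
3. *If $\beta_W\ne0$ and $W$ is not almost surely a function of $X$, the power of Algorithm 1 tends to one.*

**Remark 4.** The variance factor $1/\rho\approx1+n_2/n_1$ also appears in tests of forecast errors (West and McCracken, 1998). Here it is a sharp upper bound over covariate and censoring distributions. Without it, the size of a $5\%$ test with $\rho=1/2$ can approach $12.2\%$.

## 6 Illustrations

### 6.1 A rare binary variable

Take the design of Proposition 2 with $r=1$, so that $W$ is noise. Then $\tilde\mu=1-e^{-1}$ and $\kappa\approx-0.482$. By (4), $p$ is asymptotically equal to about $0.307$ or $0.693$, with equal probabilities. The sign test therefore rejects half of the time when the variable has no effect, and almost never when it is harmful. With $M=40$ equal splits, the multi-split test rejects for the noise variable with limiting probability $20/41$.

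The main calibration experiment of Cwiling et al. could not reveal this. It uses a single training set, and its noise variable is uniform and entered linearly, so that $h=0$.

### 6.2 Censoring can decide the verdict

Let $X$ be empty, and let $T^*$ and $C$ be exponential with rates $1$ and $\nu\in(0,1/2)$. By (2),
$$\varepsilon=\int_0^{T\wedge\tau}a(t)\,dt-\delta\mathbf 1\{T\le\tau\}a(T),\qquad a(t)=e^{\nu t}(1-e^{t-\tau}).$$
On $\{\delta=1,T\le\tau\}$ this is strictly increasing in $T$, so $\varepsilon$ is non-lattice.

As $\tau\to\infty$, dominated convergence gives $1+\nu\varepsilon\to(1-\nu\delta)e^{\nu T}$ in $L^3$. Since $T$ and $\delta$ are independent, the $j$th moment of this limit is $\{\nu+(1-\nu)^j\}/\{1-(j-1)\nu\}$ for $j\le3$. It follows that
$$\sigma^2\to\frac1{1-\nu},\qquad \mathbb E\varepsilon^3\to\frac{2+\nu}{(1-\nu)(1-2\nu)},\qquad \kappa\to\frac2e-1,\qquad f_0\to\frac1e.$$
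The limit of $A$ is therefore positive exactly when
$$\frac{(2+\nu)(1-\nu)}{1-2\nu}>\frac6{e-2}\approx8.35 .$$
The left side equals $14/3$ for $\nu=1/3$, which is $25\%$ censoring. It equals $68/7$ for $\nu=3/7$, which is $30\%$ censoring.

Fix a large enough $\tau$, and let $\sqrt n\ll q\ll n/\log n$. The noise factor is then declared important with probability tending to $0$ under $25\%$ censoring, and to $1$ under $30\%$ censoring.

### 6.3 The breast cancer data

For both learners, Table 3 of Cwiling et al. finds hormone therapy, progesterone receptors and tumour grade important. It gives the p-value $1$ to the number of positive nodes, a leading prognostic factor in these data (Sauerbrei and Royston, 1999).

Equation (4) offers an explanation. When many patients survive past $\tau$, one expects $\kappa<0$. A weak variable is then favoured if it lowers the prediction for most patients. This describes a treatment given to a minority, a protective marker with a long right tail, and a harmful category containing most patients. A harmful count with a long right tail is in the opposite situation. This is only an interpretation: we have not reanalysed the data, and it does not imply that the three variables have no effect.

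## 7 Conclusion

Applied to RMST predictors, the LOCO sign test is a valid comparison of two fitted functions, but a rejection need not be evidence that the variable is related to the event time. For a noise variable, disagreement between splits can persist at all sample sizes, and the median p-value inherits the problem. Theorem 3 shows that the sign criterion can be kept if the predictor is matched to it and the training error is accounted for.

Our results are asymptotic and assume censoring independent of the covariates, as does the original test. The corrected test also requires a correctly specified Cox model. We have not treated random survival forests, whose partitions depend on the outcomes.

## 8 Technical proofs

We use the uniform $\sqrt n$-consistency on $[0,\tau]$ of the Kaplan–Meier estimators of $S$ and $G$ (Andersen et al., 1993, Section IV.3).

### 8.1 Preliminary results

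**Lemma 1.** *(a) If $\phi_n$ is a function determined by the training set and $|\phi_n|\le1$, then*
$$\frac1{n_2}\sum_{i\in\mathcal I_2}\hat\omega_i\phi_n(T_i,Z_i)=F(\tau)Q[\phi_n]+O_{\mathbb P}(n^{-1/2})\,Q[\phi_n^2]^{1/2}.$$

*(b) Let $0<c_n=o(\sqrt n)$. Suppose that the values of $c_n(p-1/2)$ on the $M$ splits converge jointly in law to $(Y_1,\dots,Y_M)$. Then the rejection probability of the sign test has lower limit at least $\mathbb P(Y_1>0)$. If all $Y_l$ are almost surely nonzero, it converges to this value, and that of the multi-split test converges to $\mathbb P(\#\{l:Y_l>0\}>M/2)$.*

*Proof.* (a) Let $\omega_i$ be the weights computed with the true $G$. Given the training set, the variables $\omega_i\phi_n(T_i,Z_i)$ are i.i.d., with mean $F(\tau)Q[\phi_n]$ and variance $O(Q[\phi_n^2])$. Also, $|\hat\omega_i-\omega_i|\le O_{\mathbb P}(n^{-1/2})\,\omega_i$ uniformly in $i$. The inequalities of Chebyshev and Markov give the claim.

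(b) By (a), $\hat p-p=O_{\mathbb P}(n^{-1/2})$, so the values of $c_n(\hat p-1/2)$ have the same joint limit. The statistic $\mathcal T$ multiplies them by $\sqrt{n_2}/(c_n\hat s)$, which tends to infinity in probability. This proves the first claim. If no $Y_l$ vanishes, the p-values converge jointly to $(\mathbf 1\{Y_l<0\})_l$, which proves the others. $\square$

The next lemma is a uniform form of a known expansion (Graw et al., 2009; Overgaard et al., 2017).

**Lemma 2.** *For the pseudo-observation learner, let $e_i=\Gamma_i-\hat\mu^-(X_i)$. Then $\|\hat\mu^--\tilde\mu\|_\infty$ and $\max_{i\in\mathcal I_1}|e_i-\varepsilon_i|$ are $O_{\mathbb P}(n^{-1/2})$.*

*Proof.* Let $Y(t)=\#\{i\in\mathcal I_1:T_i\ge t\}$. We work on the event $Y(\tau)\ge n_1y(\tau)/2$, whose probability tends to one. Almost surely, no event time is tied with another observation.

Removing observation $i$ multiplies the Kaplan–Meier factor of an event at $T_j<T_i$ by $1-(Y(T_j)-1)^{-2}$. If $\delta_i=1$, it also deletes the factor $1-1/Y(T_i)$. The other factors are unchanged. Hence, uniformly in $i$ and $t\le\tau$,
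$$\frac{\hat S^{(-i)}(t)}{\hat S(t)}=1+\frac{\delta_i\mathbf 1\{T_i\le t\}}{Y(T_i)}-\sum_{j\in\mathcal I_1}\frac{\delta_j\mathbf 1\{T_j\le t\wedge T_i\}}{Y(T_j)^2}+O(n^{-2}).$$
The processes $\hat S(t)$, $Y(t)/n_1$ and $n_1^{-1}\sum_j\delta_j\mathbf 1\{T_j\le t\}/y(T_j)^2$ are uniformly within $O_{\mathbb P}(n^{-1/2})$ of $S(t)$, $y(t)$ and $\int_0^td\Lambda/y$, respectively. Substitution gives $\max_i|\Gamma_i-\Gamma(O_i)|=O_{\mathbb P}(n^{-1/2})$. Both claims follow from the least squares formula, since $X$ and $\Gamma(O)$ are bounded. $\square$

**The Cox expansion.** For functions of $(t,z)$, define
$$\langle a,b\rangle=\mathbb E[\delta\mathbf 1\{T\le\tau\}a(T,Z)b(T,Z)],$$
$$J_i(a)=\delta_i\mathbf 1\{T_i\le\tau\}a(T_i,Z_i)-\int_0^{T_i\wedge\tau}a(t,Z_i)\,d\Lambda(t\mid Z_i).$$
These martingale integrals are centred, and $\mathbb E[J_i(a)J_i(b)]=\langle a,b\rangle$. Let $\bar J$ be their average over $\mathcal I_1$. Put
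$$s_0(t)=\mathbb E[\mathbf 1\{T\ge t\}e^{\beta^\top Z}],\qquad \bar z(t)=\mathbb E[\mathbf 1\{T\ge t\}Ze^{\beta^\top Z}]/s_0(t).$$
Let $(u_l)$ be an orthonormal basis of the span of the coordinates of $z-\bar z(t)$. This span is orthogonal to all functions of $t$ alone.

In this basis, the classical expansions of the Cox and Breslow estimators (Andersen et al., 1993, Section VII.2.2) read
$$\hat\Lambda(t\mid z)-\Lambda(t\mid z)=e^{\beta^\top z}\bar J(\mathbf 1_{[0,t]}/s_0)+\sum_l\bar J(u_l)\int_0^tu_l(s,z)\,d\Lambda(s\mid z)+o_{\mathbb P}(n^{-1/2}),\tag{6}$$
uniformly in $t\le\tau$ and $z$. After multiplication by $\sqrt{n_1}$, this process converges weakly to a continuous Gaussian process.

Construct the basis by Gram–Schmidt, starting with the coordinates of $X$. Let $u$ be the vector of the remaining basis elements. If $\beta_W=0$, the reduced model is also correct, and its estimator $\hat\Lambda^-$ satisfies (6) with the terms in $u$ omitted. Therefore
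$$\hat\Lambda(t\mid z)-\hat\Lambda^-(t\mid x)=\bar J(u)^\top\int_0^tu(s,z)\,d\Lambda(s\mid x)+o_{\mathbb P}(n^{-1/2}).\tag{7}$$
If $W$ is noise, then $w-\mathbb EW$ is orthogonal to all functions of $(t,x)$, and we may take $u=\Sigma^{-1/2}(w-\mathbb EW)$.

### 8.2 Proofs for Section 3

*Proof of Theorem 1.* Draw $(T^*,Z)$ from $Q$, independently of the data. The assumed convergences still hold, since $Q$ has a bounded density with respect to the law of $(T^*,Z)$. Neither $g(Z)^\top N$ nor $T^*-\tilde\mu(X)$ has an atom at zero. By (1) and (3), with probability tending to one,
$$\operatorname{sgn}\Delta=\operatorname{sgn}(g(Z)^\top\xi_n)\operatorname{sgn}(T^*-\tilde\mu(X))\ne0.$$
Conditioning on the training set gives $\mathbb E|2p-1-h(\xi_n)|\to0$.

The function $h$ is odd. It is continuous at every $\xi$ with $Q(g(Z)^\top\xi=0)=0$, hence almost everywhere by Fubini's theorem. Two independent splits asymptotically share a proportion $\rho$ of their training observations. The $M$ vectors $\xi_n$ thus converge jointly to $(\sqrt\rho N_0+\sqrt{1-\rho}\,N_l)_{1\le l\le M}$, where the $N_l$ are independent copies of $N$.

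Apply the continuous mapping theorem and Lemma 1(b) with $c_n=1$. The limit $(Y_l)$ has the same law as $(-Y_l)$, which gives every claim except the last.

In the scalar case, $h(\xi)=h(1)\operatorname{sgn}\xi$. When $\rho=1/2$, the number of indices $l$ with $N_l>-N_0$ is uniform on $\{0,\dots,M\}$ by exchangeability (compare Hartigan, 1969). For even $M$, a strict majority therefore has probability $M/(2M+2)$. $\square$

*Proof of Proposition 1.* For the Cox learner, (7) gives (3) with $\psi(O_i)=-J_i(u)$ and
$$g(z)=\Sigma^{-1/2}(w-\mathbb EW)\int_0^\tau S(t\mid x)\Lambda(t\mid x)\,dt.$$

For the pseudo-observation learner, let $\hat w(x)$ be the least squares fit of $W$ on $(1,X)$. It converges to $\mathbb EW$. The residuals $e_i$ are orthogonal to $(1,X_i)$, so the Frisch–Waugh formula gives
$$D(z)=(w-\hat w(x))^\top(\Sigma+o_{\mathbb P}(1))^{-1}\frac1{n_1}\sum_{i\in\mathcal I_1}(W_i-\mathbb EW)e_i.$$
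The vector $(e_i-\varepsilon_i)_i$ is independent of $(W_i)_i$. By Lemma 2 and a conditional variance bound, replacing $e_i$ by $\varepsilon_i$ changes the average by $O_{\mathbb P}(1/n)$. Hence (3) holds with $g(z)=\sigma\Sigma^{-1/2}(w-\mathbb EW)$ and $\psi=\Sigma^{-1/2}(W-\mathbb EW)\varepsilon/\sigma$.

Under $Q$, the variable $W$ keeps its law and remains independent of $(T^*,X)$. This proves (4) for both learners.

Finally, let $U$ and $U'$ be independent copies of the direction of $\Sigma^{-1/2}(W-\mathbb EW)$. Sheppard's formula gives
$$\mathbb E\,h(N)^2=\frac{2\kappa^2}\pi\,\mathbb E\arcsin(U^\top U')=\frac{2\kappa^2}\pi\sum_{j\ge0}c_j\big\|\mathbb E\,U^{\otimes(2j+1)}\big\|^2,$$
where the Taylor coefficients $c_j$ of $\arcsin$ are positive and summable. The sum vanishes exactly when all odd moments of the bounded vector $U$ vanish, that is, when $U$ is symmetric. Symmetry of the direction is preserved by invertible linear maps. $\square$

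### 8.3 Proofs for Section 4

*Proof of Theorem 2.* Put $m=n_1/q$ and $a_n=q^{-1/2}+m^{-1/2}$. Then $a_n\to0$ and $a_n\ge n_1^{-1/4}$. Let $m_j$ be the number of training observations in the cell $\{W=j\}$. A bar denotes a training average, restricted to cell $j$ when it carries that index. We may assume $\mathbb EX=0$.

Since $m/\log n\to\infty$, Chernoff's bound gives $\max_j|m_j/m-1|\to0$ in probability. Unless stated otherwise, moments below are conditional on the labels $W_i$, so the data in different cells are independent.

*Step 1: reduction to cell averages.* By Lemma 2 and $\sum_ie_i=0$, we can write
$$e_i=\varepsilon_i-\bar\varepsilon+r_i,\qquad \sum_ir_i=0,\qquad \max_i|r_i|=O_{\mathbb P}(n^{-1/2}).$$
The $r_i$ do not depend on the labels. Given the $r_i$ and the cell sizes only, each cell is therefore a simple random sample. Hoeffding's inequality, which also holds without replacement, and a union bound yield
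$$\max_j|\bar r_j|=O_{\mathbb P}\Big(\sqrt{\tfrac{\log n}{nm}}\Big),\qquad \max_j\big(|\bar\varepsilon_j|+\|\bar X_j\|\big)=o_{\mathbb P}(1).$$

The function $D$ is the least squares fit of the $e_i$ on the cell indicators and $X$. Since $\sum_iX_ie_i=0$,
$$D(x,j)=\bar e_j+\hat c^\top(x-\bar X_j),\qquad \hat c=-\hat\Sigma_X^{-1}\,\frac1m\cdot\frac1q\sum_jm_j\bar X_j\bar e_j,$$
where the within-cell covariance $\hat\Sigma_X$ converges to $\operatorname{Var}X$.

The variables $m_j\bar X_j\bar\varepsilon_j$ are independent, with mean $\mathbb E[X\varepsilon]=0$ and bounded variance. Their average is thus $o_{\mathbb P}(1)$. Moreover, $\max_j|\bar e_j-\bar\varepsilon_j|=O_{\mathbb P}(n^{-1/2})$ and $q^{-1}\sum_jm_j\|\bar X_j\|=O_{\mathbb P}(\sqrt m)$. It follows that $\hat c=o_{\mathbb P}(1/m)$. With $d_j=\bar\varepsilon_j-\bar\varepsilon$, we obtain
$$\eta_n:=\sup_{x,j}|D(x,j)-d_j|=o_{\mathbb P}(a_n/\sqrt m).\tag{8}$$

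*Step 2: counting signs.* Define
$$\xi_j=\frac{\sqrt m\,\bar\varepsilon_j}\sigma,\qquad \bar\xi=\frac{\sqrt m\,\bar\varepsilon}\sigma=\frac1q\sum_j\frac{m_j}m\xi_j,\qquad \hat U(t)=\frac1q\sum_j\mathbf 1\{\xi_j\le t\}.$$
Note that $\bar\xi=O_{\mathbb P}(q^{-1/2})$.

Because $\varepsilon$ is non-lattice, the standardized sum of $k$ copies has distribution function
$$\Phi(t)+\frac{\gamma(1-t^2)\Phi'(t)}{6\sqrt k}+o(k^{-1/2}),$$
uniformly in $t$ (Feller, 1971, Section XVI.4, Theorem 1). Hence, for each fixed $s$,
$$\mathbb E\,\hat U(sa_n)=\frac12+\frac1{\sqrt{2\pi}}\Big(sa_n+\frac\gamma{6\sqrt m}\Big)+o(a_n).\tag{9}$$
The variance of $\hat U(sa_n)-\hat U(0)$ is $O(a_n/q)=o(a_n^2)$. So $\{\hat U(sa_n)-\hat U(0)\}/a_n\to s/\sqrt{2\pi}$ in probability. By monotonicity, this convergence is locally uniform in $s$.

Call cell $j$ *ambiguous* if $|d_j|\le\eta_n$. By (8) and the local uniformity, the proportion of ambiguous cells is $o_{\mathbb P}(a_n)$. Evaluating at $s=\bar\xi/a_n$ and using (9) at $s=0$ then gives
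$$\frac1q\sum_j\operatorname{sgn}d_j=1-2\hat U(0)-\sqrt{\frac2\pi}\,\bar\xi+o_{\mathbb P}(a_n)=\frac1q\sum_j\zeta_j-\frac{\gamma}{3\sqrt{2\pi m}}+o_{\mathbb P}(a_n),\tag{10}$$
where
$$\zeta_j=2\mathbb P(\xi_j\le0)-2\,\mathbf 1\{\xi_j\le0\}-\sqrt{2/\pi}\,(m_j/m)\,\xi_j.$$

The $\zeta_j$ are independent and centred, with bounded fourth moments. By the central limit theorem within cells, their variances converge uniformly to $\operatorname{Var}(\operatorname{sgn}N-\sqrt{2/\pi}\,N)=1-2/\pi$. Lyapunov's theorem shows that
$$N_n=\{q(1-2/\pi)\}^{-1/2}\sum_j\zeta_j$$
converges in law to $\mathcal N(0,1)$. The law of large numbers over cells also gives
$$\frac1q\sum_j|d_j|=\frac{2\sigma+o_{\mathbb P}(1)}{\sqrt{2\pi m}},\qquad \frac1q\sum_jd_j^2=\frac{\sigma^2+o_{\mathbb P}(1)}m.\tag{11}$$

*Step 3: expansion of $p$.* Under $Q$, the label $W$ is uniform and independent of $(T^*,X)$. In a cell that is not ambiguous, $\operatorname{sgn}D(x,j)=\operatorname{sgn}d_j$ for every $x$. By Lemma 2 and (8), uniformly in $x$ and $j$,
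$$\hat\mu^-(x)+D(x,j)/2=\tilde\mu(x)+d_j/2+o_{\mathbb P}(m^{-1/2}).$$
Moreover, $Q[\operatorname{sgn}(T^*-\tilde\mu(X)-t)]=\kappa-2f_0t+o(t)$ as $t\to0$, and $\max_j|d_j|=o_{\mathbb P}(1)$. Bounding the midpoint in (1) from above and below, we get, uniformly over these cells,
$$2Q(\Delta\ge0\mid W=j)-1=\kappa\operatorname{sgn}d_j-f_0|d_j|+o_{\mathbb P}(1)\,(|d_j|+m^{-1/2}).$$
The ambiguous cells contribute $o_{\mathbb P}(a_n)$ to the average over $j$. Equations (10) and (11) now give (5).

*Step 4: consequences.* The variable $T^*\wedge\tau-\tilde\mu(X)$ is orthogonal to $X$ and to every function of $W$, hence to $D$. The difference of mean squared errors is thus
$$\int D^2\,dL+2\int D\,(\hat\mu^--\tilde\mu)\,dL=\frac{\sigma^2+o_{\mathbb P}(1)}m+O_{\mathbb P}\big((mn)^{-1/2}\big),$$
and the last term is $o_{\mathbb P}(1/m)$.

The limits for the sign test follow from (5) and Lemma 1(b), with $c_n=\sqrt q$ in case 1 and $c_n=\sqrt m$ in case 2. In case 2 the limit is constant, which also settles the multi-split test.

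For case 1, condition on the labels and on all $M$ splits. In each cell, two training sets share $(\rho+o_{\mathbb P}(1))m$ observations, uniformly over cells. The vectors formed by the $M$ versions of $\zeta_j$ are therefore independent over $j$, with converging covariance matrices. By Lyapunov's theorem, the $M$ versions of $N_n$ have a centred Gaussian joint limit. When $\ell=0$ and $M$ is odd, its symmetry gives the probability $1/2$. $\square$

### 8.4 Proofs for Section 5

*Proof of Proposition 2.* We have $\mu^*(0)=1-e^{-1}$ and $0.9\mu^*(0)<\mathbb E[T^*\wedge\tau]<\mu^*(0)$. Note that $0.95\mu^*(0)>0.6$. With probability tending to one, $D(0)>0$ and the midpoint of the two predictions at $w=0$ exceeds $0.6$. By (1), we then have $\Delta<0$ on $\{W=0,T^*\le0.6\}$. Hence
$$1-p\ge\frac{0.9(1-e^{-0.6})}{0.9(1-e^{-1})+0.1}>0.6.$$
By Lemma 1(a), $\mathcal T\to-\infty$ in probability on every split. $\square$

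*Proof of Theorem 3.* Let $K_z(t)=F(t\mid z)/F(\tau\mid z)$. Its derivative in $t$ is jointly continuous in $(t,z)$ and bounded away from zero. Steps 1 to 4 prove the first claim.

*Step 1: the fitted medians.* The plug-in estimator $\hat K_z$ has jumps of size $O_{\mathbb P}(1/n)$. By (6), $\|\hat\theta-\theta\|_\infty=O_{\mathbb P}(n^{-1/2})$. Asymptotic equicontinuity then gives
$$\tfrac12-K_z(\hat\theta(z))=(\hat K_z-K_z)(\theta(z))+o_{\mathbb P}(n^{-1/2}).$$
We linearize in $\hat\Lambda$ and use $S(\theta(z)\mid z)=\{1+S(\tau\mid z)\}/2$. Uniformly in $z$,
$$F(\tau\mid z)\{\tfrac12-K_z(\hat\theta(z))\}=\int_0^\tau k(t,z)\,d(\hat\Lambda-\Lambda)(t\mid z)+o_{\mathbb P}(n^{-1/2}),\tag{12}$$
where $2k(t,z)=\mathbf 1\{t\le\theta(z)\}-S(\tau\mid z)\mathbf 1\{t>\theta(z)\}$. The same holds for $\hat\theta^-$ and $\hat\Lambda^-$.

Put $\xi_n=\sqrt{n_1}\bar J(u)$ and $g(z)=-\int_0^\tau k\,u\,d\Lambda(t\mid z)$. Since $\beta_W=0$, the function $g$ is affine in $w$. Its slope is a nonzero multiple of
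$$\int_0^\tau k\,d\Lambda(t\mid z)=S(\theta(z)\mid z)\Lambda(\theta(z)\mid z)-\tfrac12S(\tau\mid z)\Lambda(\tau\mid z),$$
which is positive by strict concavity of $s\mapsto-s\log s$. When $W$ is noise, the root of $g$ is $w=\mathbb EW$. Under either assumption on $W$, it follows that $g(Z)\ne0$ almost surely.

Let $\chi=\operatorname{sgn}g$. By (7) and (12), at an independent point $Z$ we have $\operatorname{sgn}(\hat\theta-\hat\theta^-)(Z)=\chi(Z)\operatorname{sgn}\xi_n$ with probability tending to one.

*Step 2: the training contribution.* Let $\phi_n=\frac12\mathbf 1\{t\le\tau\}\operatorname{sgn}\Delta$. By (1),
$$F(\tau)Q[\phi_n]=\int\operatorname{sgn}(\hat\theta-\hat\theta^-)\,F(\tau\mid z)\Big\{\frac12-K_z\Big(\frac{\hat\theta+\hat\theta^-}2\Big)\Big\}\,dL(z).$$
Up to $o_{\mathbb P}(n^{-1/2})$, the value of $K_z$ at the midpoint is the average of its values at $\hat\theta$ and $\hat\theta^-$. The term in braces is uniformly $O_{\mathbb P}(n^{-1/2})$, so we may also replace the sign by $\chi\operatorname{sgn}\xi_n$. Define
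$$v(t,z)=\frac{\chi(z)k(t,z)}{S(t\mid z)(1-G(t-))},\qquad\text{so that}\qquad\langle v,b\rangle=\iint\chi\,k\,b\;d\Lambda(t\mid z)\,dL(z).$$

Insert (6) into $\iint\chi k\,d(\hat\Lambda-\Lambda)\,dL$. The first term of (6) contributes $\bar J(\bar v)$, where
$$\bar v(t)=s_0(t)^{-1}\int\chi(z)k(t,z)e^{\beta^\top z}\,dL(z)$$
is the orthogonal projection of $v$ on functions of $t$. The second term contributes $\sum_l\langle v,u_l\rangle\bar J(u_l)$.

Let $v^-$ be the projection of $v$ on the functions $a(t)+b^\top x$. The reduced fit thus gives $\bar J(v^-)$, and the full fit gives $\bar J(v^-)+\langle v,u\rangle\bar J(u)$. Since $\langle v,u\rangle=-\int|g|\,dL<0$,
$$\sqrt{n_1}\,F(\tau)Q[\phi_n]=\operatorname{sgn}(\xi_n)\sqrt{n_1}\,\bar J(v^-)-\tfrac12|\langle v,u\rangle|\,|\xi_n|+o_{\mathbb P}(1).\tag{13}$$
As $u$ is orthogonal to $v^-$, the variables $\xi_n$ and $\sqrt{n_1}\bar J(v^-)$ have independent Gaussian limits, with variances $1$ and $\|v^-\|^2$.

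*Step 3: the test contribution.* Let
$$\phi(t,z)=\tfrac12\chi(z)\operatorname{sgn}(t-\theta(z))\mathbf 1\{t\le\tau\}.$$
Then $Q[\phi]=0$, and $Q[(\phi_n-\phi\operatorname{sgn}\xi_n)^2]\to0$ in probability. Lemma 1(a) gives
$$\frac1{\sqrt{n_2}}\sum_{i\in\mathcal I_2}\hat\omega_i\phi_i=\sqrt{n_2}\,F(\tau)Q[\phi_n]+\frac{\operatorname{sgn}\xi_n}{\sqrt{n_2}}\sum_{i\in\mathcal I_2}\hat\omega_i\phi(T_i,Z_i)+o_{\mathbb P}(1).$$
The last sum is independent of the training set. We apply the central limit theorem for Kaplan–Meier integrals (Stute, 1996; Cwiling et al., 2023, Proposition 1). After division by $\sqrt{n_2}$, the sum is asymptotically centred normal with variance
$$s_*^2=\mathbb E\Big[\frac{\{\phi(T^*,Z)-\bar\phi(T^*)\}^2}{1-G(T^*-)}\mathbf 1\{T^*\le\tau\}\Big],\qquad\bar\phi(t)=\mathbb E[\phi(T^*,Z)\mid T^*>t].$$

Replacing $\phi_n$ by $\phi\operatorname{sgn}\xi_n$ changes $\hat V/n_2$ by $o_{\mathbb P}(1)$, and the sign disappears on squaring. The ratio inside $\hat V$ then converges uniformly to $\bar\phi(t)/(1-G(t-))$, so $\hat V/n_2\to s_*^2$. Together with (13), this gives the stated limit, with
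$$b_1=\|v^-\|/s_*,\qquad b_2=|\langle v,u\rangle|/s_*.$$

*Step 4: comparison of variances.* By Bessel's inequality, it remains to show $\|v\|\le s_*$. This also proves $s_*>0$. Let $\bar\phi_z(t)=\mathbb E[\phi\mid T^*>t,Z=z]$. A direct computation on each side of $\theta(z)$ gives $\phi-\bar\phi_z=-\chi k/S(t\mid z)$. So $\|v\|^2$ is given by the formula for $s_*^2$ with $\bar\phi_Z$ in place of $\bar\phi$.

Set $\bar\phi=\bar\phi_z=0$ beyond $\tau$, and fix $t\in[0,\tau)$. Integrating $d(S\bar\phi^2)=(\bar\phi^2-2\bar\phi\,\mathbb E[\phi\mid T^*])\,dF$ gives the identity of Efron and Johnstone (1990),
$$\mathbb E[\{\phi-\bar\phi(T^*)\}^2\mathbf 1\{T^*>t\}]=\mathbb E[\{\phi-\bar\phi(t)\}^2\mathbf 1\{T^*>t\}].$$
Applied conditionally on $Z$, the same identity holds with $\bar\phi_Z$. Its right side is then no larger, because further conditioning reduces the mean squared error.

The nondecreasing function $s\mapsto1/(1-G(s-))$ on $(0,\tau]$ is a positive mixture of the indicators $\mathbf 1\{s>t\}$. Integrating the inequality over this mixture gives $\|v\|^2\le s_*^2$.

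The limit of $\mathcal T'$ is therefore bounded above by a centred normal variable of variance at most $1/\rho$. Since $\alpha<1/2$, the asymptotic level is at most $\alpha$.

*Step 5: sharpness.* Let $X$ be empty and let $W\sim\mathcal B(\epsilon)$ be noise. Then $\chi(w)=1-2w$ and $v=\chi(w)v_0(t)$, where $v_0$ does not depend on $\epsilon$. Hence $v^-=(1-2\epsilon)v_0$. As $\epsilon\to0$, we have $s_*\to\|v_0\|$, so $b_1\to1$ and $b_2\to0$. The limit law of $\mathcal T'$ approaches $\mathcal N(0,1/\rho)$, which proves the second claim.

*Step 6: power.* The bounds on $K_z'$ give constants $c,c'>0$ such that, for every $b\in[0,\tau]$,
$$\operatorname{sgn}(\hat\theta(z)-b)\Big\{\frac12-K_z\Big(\frac{\hat\theta(z)+b}2\Big)\Big\}\ge c\,|\theta(z)-b|-c'\|\hat\theta-\theta\|_\infty.$$
The full fit is uniformly consistent. Whatever the reduced fit, it follows that
$$Q[\phi_n]\ge c\inf_bQ\big[|\theta(Z)-b(X)|\big]-o_{\mathbb P}(1),$$
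where the infimum is over measurable functions of $X$ and is attained at a conditional median.

With $\lambda=e^{\beta^\top z}$, we have
$$\Lambda_0(\theta(z))=\frac{-\log\{(1+e^{-\lambda\Lambda_0(\tau)})/2\}}{\lambda}.$$
The numerator is strictly concave in $\lambda$ and vanishes at zero, so $\theta(z)$ is strictly decreasing in $\beta^\top z$. Under the assumptions of the third claim, $\theta(Z)$ is therefore not a function of $X$, and the infimum is positive. By Lemma 1(a) and $\hat V=O_{\mathbb P}(n)$, we conclude that $\mathcal T'\to+\infty$ in probability. $\square$
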